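# The Price of the Upper Density Bound in Tracking Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the tracking of a conditional quantile of fixed level from bounded, arbitrarily dependent real observations, in the model of Belitser and Serra (2014). Near the quantile, the conditional distribution function has slope between $b$ and $B$. The quantile is Hölder of order $\beta\le1$ in $L_p$, for an integer $p$. We determine the minimax $L_p$-risk up to constants that depend neither on the sample size nor on $B$. Its order is free of $B$ exactly when $2\beta p>1$. Otherwise it grows with $B$ until it saturates: polynomially if $2\beta p<1$, and logarithmically if $2\beta p=1$, with an extra iterated logarithm for $p=1$. We also find the best order in $B$ of the drift constant in the Belitser–Serra bound. An example shows that their recursion with constant step loses a further power of $B$ when $\beta p<1$.

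**Keywords:** Conditional quantile; Dependent observations; Minimax lower bound; Posterior matching; Sequential estimation.

**Subject Classifications:** 62L12; 62C20; 62G20.

## 1. INTRODUCTION

Quantiles are attractive targets in time series analysis because estimating them requires very little of the noise. The density must not be too small near the quantile, or the quantile is poorly identified. Many results also require that it is not too large. This second condition looks like a technical convenience, since a concentrated observation ought to be more informative than a diffuse one.

Belitser and Serra (2014), henceforth BS, track a conditional quantile $\theta_k$ by a Robbins–Monro recursion, assuming both a lower bound $b$ and an upper bound $B$. Their observations may be arbitrarily dependent, so $\theta_k$ is random, and only moments of its increments are controlled. If these are of order $(|k-j|/n)^\beta$ in $L_p$, BS obtain the rate $(\log n)^{2\beta/(2\beta+1)}n^{-\beta/(2\beta+1)}$, with a constant proportional to $B/b$. The corresponding ratio also enters the general tracking bound of Belitser and Serra (2013).

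We determine how much of this dependence on $B$ can be removed in dimension one. The minimax risk is of order
$$\big(H(K_n)\,n^{-\beta}\big)^{1/(2\beta+1)},\qquad K_n=\min\{B/b,\ n^{\beta p/(p+1)}\},$$
for an explicit function $H$ that is bounded if and only if $2\beta p>1$. For rough drifts the upper bound therefore has a statistical cost even when it is fixed. The quantile can make short excursions during which the observations are concentrated. When these excursions react to the past, they can cancel all the evidence collected in between.

For deterministic medians, recursive estimation in this regime was studied by Belitser and Korostelev (1992). Brown et al. (2008) obtain Gaussian rates over Besov classes under i.i.d. noise. Madrid Padilla and Chatterjee (2022) need no upper density bound for independent observations and trends of bounded variation. Cutler et al. (2023) allow random drift with one-step moment bounds, which corresponds to $\beta=1$. Liang et al. (2026) prove minimax bounds under drift for a different loss, the coverage regret. To our knowledge, none of these works determines how the risk depends on $B$.

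Several ideas are borrowed. The lower bound adapts the posterior matching scheme of feedback communication (Horstein, 1963; Shayevitz and Feder, 2011) and a one-time pad. The estimator uses multiscale sums of signs (cf. Dümbgen and Kovac, 2009), capacities and flows on trees (cf. Lyons and Peres, 2016), McShane's extension formula, and the selection rule of Lepski (1990).

Section 2 describes the model, Section 3 states the results, and Section 4 specializes them. The proofs are in Appendix A, and two technical lemmas are in Appendix B.

## 2. PRELIMINARIES

Write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. As in Section 4.3 of BS, for each $n$ we observe $X_0,X_1,\dots,X_n\in[-C_{\mathscr X},C_{\mathscr X}]$. Let $\mathscr F_k=\sigma(X_0,\dots,X_k)$. For $k\ge1$, let $F_k$ be the conditional distribution function of $X_k$ given $\mathscr F_{k-1}$, assumed absolutely continuous, and let $\theta_k$ be its quantile of level $\alpha\in(0,1)$. Fix $p\in\mathbb N$, $\beta\in(0,1]$ and $b,\delta,L>0$. The conditions of BS are as follows.

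(C) Almost surely, $b\le(F_k(\theta_k+x)-\alpha)/x\le B$ for $0<|x|\le\delta$ and $1\le k\le n$.

(L) $\|\theta_k-\theta_j\|_p\le L(|k-j|/n)^\beta$ for $1\le j,k\le n$.

To exclude degenerate classes, assume $\delta<C_{\mathscr X}$, $b\delta<\min\{\alpha,1-\alpha\}$ and $B\ge2b$. The bound $B$ may depend on $n$, and all other parameters are fixed. Positive constants $c,C$, and the meaning of "large $n$", depend only on the fixed parameters.

Let $\mathscr P_n(B)$ be the class of laws satisfying (C) and (L), and put
$$\mathscr R_n(B)=\inf_{\hat\theta}\sup_{\mathscr P_n(B)}\|\hat\theta-\theta_n\|_p,$$
where $\hat\theta$ ranges over all $\mathscr F_n$-measurable estimators. For $K\ge16$ define
$$H(K)=\begin{cases}1,&2\beta p>1,\\ \log K,&2\beta p=1,\ p\ge2,\\ \log K\sqrt{\log\log K},&2\beta p=1,\ p=1,\\ K^{1/p-2\beta},&2\beta p<1,\end{cases}$$
and let $H(K)=H(16)$ for $K<16$. With $K_n$ as in the introduction, set
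$$r_n=\big(H(K_n)n^{-\beta}\big)^{1/(2\beta+1)}.$$
Then $r_n\to0$ uniformly in $B$.

The BS recursion, with steps $\gamma_k\le 1$, is
$$\hat\theta_{k+1}=\hat\theta_k+\gamma_k\big(\alpha-\mathbb 1\{X_k\le\hat\theta_k\}\big).\tag{2.1}$$
Its shift has conditional mean $-M_k(\hat\theta_k-\theta_k)$, where $\lambda_1\le M_k\le\lambda_2$ and $\lambda_2/\lambda_1\asymp B/b$. Under (C) and $\gamma_i\lambda_2\le1$, Theorem 3.2 of BS states that
$$\mathbb E|\hat\theta_{k+1}-\theta_{k+1}|^p\le C_1e^{-p\lambda_1\sum_{i=k_0}^k\gamma_i}+C_2\Big[\sum_{i=k_0}^k\gamma_i^2\Big]^{p/2}+C_3\max_{k_0\le i\le k}\mathbb E|\theta_{i+1}-\theta_{k_0}|^p.\tag{2.2}$$
Here the constants may depend on $B$, and $C_3\asymp(B/b)^p$.

## 3. MAIN RESULTS

The theorems rest on two lemmas about coin tosses. For the first, let $N$ be a power of two and $1\le J\le\log_2N$. Let $\mathscr D_j$ be the partition of $\{1,\dots,N\}$ into $2^j$ intervals of equal length. A *block* is an element of $\mathscr D_1\cup\dots\cup\mathscr D_J$. Given $s\ge1$ and weights $w_j$, define for $A\subseteq\{1,\dots,N\}$
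$$\operatorname{cap}(A)=\inf_{x_I\ge0}\Big[\#\Big\{k\in A:\sum_{I\ni k}x_I<1\Big\}+\sqrt s\sum_{j=1}^Jw_j\sum_{I\in\mathscr D_j}|I|^{1/2}x_I^p\Big],$$
where $I$ runs over blocks. Let $P_\mu$ be the law on $\{\alpha-1,\alpha\}^N$ with independent coordinates of mean $\mu$.

**Lemma 3.1.** *Suppose $\epsilon=\sqrt{s/N}\le\min\{\alpha,1-\alpha\}$. There are weights $w_j\ge1$ with*
$$\sum_{j=1}^Jw_j2^{j(1/2-\beta p)}\le CH(2^{J/2})^p\tag{3.1}$$
*and a function $T$ on $\{\alpha-1,\alpha\}^N$ such that*

(a) *$P_{\pm\epsilon}(\pm T<\sqrt{sN}/4)\le2e^{-s/8}$;*

(b) *$T(y)-T(y')\le C\operatorname{cap}(\{k:y_k>y_k'\})$ for all $y,y'$. In particular, $T$ is nondecreasing.*

For the second lemma, let $\psi$ be the odd function with $\psi(m)=m$ on $[0,1]$ and $\psi(m)=1+(m-1)/K$ for $m\ge1$.

**Lemma 3.2.** *Let $2\beta p\le1$. There is a constant $K_0$ such that, for $K\ge K_0$, $0<\epsilon\le1/K$ and any $n$, there exist random vectors $W_k$ and signs $S_k,S_k'\in\{-1,1\}$, $k\le n$, with the following properties. The vector $W_k$ determines $W_{k-1},S_{k-1},S'_{k-1}$, and, with $m_k=\epsilon^{-1}\mathbb E[S_k+S_k'\mid W_k]$,*

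(a) *the $2n$ signs are independent and fair;*

(b) *$|m_k|\le K$ and $\mathbb P(m_n\ge1/2)\ge3/4$;*

(c) *$\|\psi(m_k)-\psi(m_j)\|_p\le C(\epsilon^2|k-j|)^\beta/H(K)$.*

*If $2\beta p<1$, the norm in* (c) *is also at most $CK^{-1/p}$.*

Lemma 3.1 detects a small bias about as well as a plain sum does, while limiting the influence of clustered errors. Lemma 3.2 shows the limit of such protection: a bias that is usually positive can be completely invisible. The two bounds meet.

**Theorem 3.1.** *Under the assumptions of Section 2, for all large $n$ and all $B\ge2b$,*
$$c\,r_n\le\mathscr R_n(B)\le C\,r_n.$$

The next result identifies the best constant in front of the drift term in (2.2).

**Theorem 3.2.** *Inequality* (2.2) *holds with $C_3=CB/b$. Conversely, fix a sufficiently large $B$. Suppose that some estimators satisfy*
$$\mathbb E|\hat\theta_n-\theta_n|^p\le a_n+C_3\max_{1\le j,k\le n}\mathbb E|\theta_k-\theta_j|^p$$
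*under every law obeying* (C), *where $a_n\to0$ does not depend on the law. Then $C_3\ge cB/b$.*

Under (L), BS use a constant step. Tuning it does not recover the optimal dependence on $B$.

**Theorem 3.3.** *Let $\beta p<1$, $\alpha=1/2$, $b=C_{\mathscr X}=1$ and $\hat\theta_1=0$. For large $n$, any $B\ge2$ and any constant step $\gamma\in(0,1/2]$, the recursion* (2.1) *satisfies*
$$\sup_{\mathscr P_n(B)}\|\hat\theta_n-\theta_n\|_p\ge c\big(K^{1/p-\beta}n^{-\beta}\big)^{1/(2\beta+1)},\qquad K=\min\{B,n^{\beta p/(p+1+\beta p)}\}.$$

**Remark 3.1.** The estimator that attains $r_n$ uses the parameters of the class and the last $O(r_n^{-2})$ observations. It is not a one-step recursion.

## 4. REGIMES FOR THE DRIFTING QUANTILE

### 4.1. Fixed Density Bound

For fixed $B$ and $n\to\infty$, the minimax risk has order $H(B/b)^{1/(2\beta+1)}n^{-\beta/(2\beta+1)}$. Thus the factor $B/b$ of BS can be lowered to $H(B/b)^{1/(2\beta+1)}$ and no further. In the range $1/2<\beta p<1$ the order of the minimax risk is free of $B$, while the risk in Theorem 3.3 grows as a power of $B$.

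### 4.2. Growing Density Bound

Take $p=1$ and $\beta=1/2$, so that the quantile varies on the scale of a random walk. If $B\ge n^a$ for some fixed $a>0$, then, with constants depending also on $a$,
$$\mathscr R_n(B)\asymp n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.$$
This exceeds the BS rate by exactly the iterated logarithm. For $B\ge n^{1/5}$, the recursion in Theorem 3.3 cannot do better than $n^{-1/5}$.

In the other cases with $2\beta p\le1$, the quantity $\sup_B\mathscr R_n(B)$ exceeds the BS rate by a power of $\log n$ or of $n$. That rate is therefore attainable uniformly in $B$ if and only if $2\beta p>1$.

### 4.3. Independent Observations and Spatial Medians

For independent observations, $\theta_k$ is deterministic and (L) holds for every $p$. Theorem 3.1, applied with a large $p$, gives risk at most $Cn^{-\beta/(2\beta+1)}$ for all $B$. In this model the cost of $B$ is thus due to dependence.

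For spatial medians in $\mathbb R^d$, condition (A) of BS implies (C) for each coordinate. Coordinatewise estimation then gives $\mathbb E\sum_{i\le d}|\hat\theta^{(i)}-\theta_n^{(i)}|^p\le Cd\,r_n^p$. We do not claim a matching lower bound for $d\ge2$.

## APPENDIX A: PROOFS OF THE RESULTS FROM SECTION 3

We use the bounded differences inequality (McDiarmid, 1989). If $V$ is a function of $m$ independent variables, each of which can change it by at most one, then $\mathbb P(V-\mathbb EV\ge z)\le e^{-2z^2/m}$ for $z>0$.

**Proof of Lemma 3.1.** Write $y(I)=\sum_{k\in I}y_k$.

*Case 1: $2\beta p\ne1$ or $p=1$.* Choose a probability vector $(v_j)_{j\le J}$ proportional to $j^{-2}$, $1$ or $(J+1-j)^{-2}$, according as $2\beta p$ is greater than, equal to or less than one. Put $\tau_j=\sqrt{\log(e/v_j)}$ and $w_j=\tau_jv_j^{1-p}$. Direct summation gives (3.1).

For $I\in\mathscr D_j$ let $h_I=4\tau_j\sqrt{s|I|}$. We define $V_I$ and $T_I$ from the finest level upwards. Let $V_I=y(I)$ on $\mathscr D_J$, and otherwise let $V_I=T_{I'}+T_{I''}$, where $I',I''$ are the halves of $I$. Obtain $T_I$ by clipping $V_I$ to $[-h_I,h_I]$ and subtracting the $P_0$-mean of the result. Finally, let $T=\sum_{I\in\mathscr D_1}T_I$.

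Raising one coordinate raises each of these functions by an amount in $[0,1]$. For any $V$, we have $\frac{d}{d\mu}E_\mu V=\sum_kE_\mu\Delta_kV$, where $\Delta_kV$ is the increment in coordinate $k$. Since $E_0V_I=0$, it follows that $|E_\mu V_I|\le\epsilon|I|\le\sqrt{s|I|}$ for $|\mu|\le\epsilon$. Hence
$$P_\mu(|V_I|>h_I-1)\le2e^{-8\tau_j^2}\le v_j/2.$$
With probability at least $1/2$, none of these events occurs for the blocks containing $k$, and then $\Delta_kT=1$. Thus $\pm E_{\pm\epsilon}T\ge N\epsilon/2=\sqrt{sN}/2$, and bounded differences gives (a).

For (b), fix $(x_I)$ and put $z_I=v_j^{1-p}x_I^p$ for $I\in\mathscr D_j$. By Jensen's inequality, $\sum_{I\ni k}x_I\ge1$ implies $\sum_{I\ni k}z_I\ge1$. Draw $U$ uniformly from $(0,1)$ and select the blocks $I$ with
$$\sum_{I'\supsetneq I}z_{I'}<U\le\sum_{I'\supseteq I}z_{I'}.$$
The selected blocks cover every such $k$, and $I$ is selected with probability at most $z_I$. Any change of coordinates within $I$ changes $T$ by at most $2h_I$. Pass from $y$ to $y\wedge y'$ by changing first the selected blocks and then the remaining coordinates. Averaging over $U$ gives
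$$T(y)-T(y')\le T(y)-T(y\wedge y')\le\#\Big\{k:y_k>y'_k,\ \sum_{I\ni k}x_I<1\Big\}+\sum_I2h_Iz_I.$$
This is (b) with $C=8$.

*Case 2: $2\beta p=1$ and $p\ge2$.* Take $w_j=J^{p-1}$, so that (3.1) holds. Let
$$\mathscr T=\Big\{y:\sum_{I\ni k}y(I)^2/|I|\le100sJ\text{ for all }k\Big\}.$$
Consider a chain of blocks $I_1\supset\dots\supset I_J$, and put $I_{J+1}=\varnothing$. Under $P_{\pm\epsilon}$, let $\xi_j$ be the centered sum over $I_j\setminus I_{j+1}$, divided by the square root of the size of this set. The $\xi_j$ are independent, and bounded differences gives $Ee^{\xi_j^2}\le3$. Moreover,
$$|y(I_j)|/|I_j|^{1/2}\le\sqrt s+\sum_{i\ge j}2^{-(i-j)/2}|\xi_i|.$$
By Young's convolution inequality, $\sum_jy(I_j)^2/|I_j|\le2sJ+24\sum_j\xi_j^2$. A union bound over the $2^J$ chains yields $P_{\pm\epsilon}(\mathscr T^c)\le6^Je^{-3sJ}\le e^{-s}$.

We claim that, for $y,y'\in\mathscr T$ and $A=\{k:y_k>y'_k\}$,
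$$m:=\sum_k(y_k-y'_k)\le C_*\operatorname{cap}(A),\qquad C_*=20\cdot2^p.\tag{A.1}$$
Suppose $m>0$. Distribute the mass $m$ down the full dyadic tree, splitting it at each node in proportion to the positive parts of $y(I)-y'(I)$ on the two halves. The resulting measure satisfies $\nu(I)\le(y(I)-y'(I))_+$. In particular, it lives on $A$ and gives mass at most one to each point. For any $(x_I)$, therefore,
$$m\le\#\Big\{k\in A:\sum_{I\ni k}x_I<1\Big\}+\sum_Ix_I\nu(I).$$
Put $a_I=\nu(I)/|I|^{1/2}$ and $\Lambda=20\sqrt s\,(2J)^{p-1}$. Comparing $x_I^{p-1}$ with $a_I/\Lambda$ shows that
$$x_I\nu(I)\le\Lambda|I|^{1/2}x_I^p+\nu(I)(a_I/\Lambda)^{1/(p-1)}.$$
Since $\sum_{I\ni k}a_I^2\le400sJ$, the power mean inequality gives $\sum_{I\ni k}(a_I/\Lambda)^{1/(p-1)}\le1/2$. The last terms thus sum to at most $m/2$, and (A.1) follows.

Now define
$$T(y)=\min_{y'\in\mathscr T}\Big[\sum_ky'_k+C_*\operatorname{cap}(\{k:y_k>y'_k\})\Big].$$
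The set function $\operatorname{cap}$ is monotone. It is also subadditive, as one sees by taking the maximum of two families $(x_I)$. This gives (b). By (A.1), $T(y)=\sum_ky_k$ on $\mathscr T$, so (a) follows from bounded differences. □

**Proof of Lemma 3.2.** Throughout, $K$ is large, $u=k-j>0$, and $W_k$ collects everything generated before $S_k,S_k'$. We use the process $(Z_k,S_k)$ of Lemma B.1. In Cases 1 and 2 we take $\chi_k=1$, and the $S'_k$ are fair signs independent of each other and of $(Z,S)$. Then $m_k=g(Z_k)$, and (a) holds.

*Case 1: $2\beta p<1$.* Let $\eta=4/K$, $g=1$ on $[\eta,1]$, and $g=1-K/4$ on $[0,\eta)$. Then (b) holds. By (B.1),
$$\mathbb E|\psi(m_k)-\psi(m_j)|^p\le C\min\{K^{-1},\epsilon\sqrt u\}\le CK^{2\beta p-1}(\epsilon^2u)^{\beta p}.$$
This proves (c) and the last assertion of the lemma.

*Case 2: $2\beta p=1$ and $p\ge2$.* Let $\eta=K^{-1/2}$ and $g(z)=1+4\log z/\log K$ on $[\eta,1]$. On $[0,\eta)$, let $g$ be the constant that makes $\int g=0$; it lies in $[-\sqrt K,-1]$. As $g\ge1/2$ on $[K^{-1/8},1]$, (b) holds. Furthermore,
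$$|\psi(m_k)-\psi(m_j)|\le\frac{4|\log Z_k-\log Z_j|}{\log K}+\frac{|\mathbb 1\{Z_k<\eta\}-\mathbb 1\{Z_j<\eta\}|}{\sqrt K}.$$
Now (c) follows from (B.1), (B.2) and $1/p=2\beta$.

*Case 3: $p=1$ and $\beta=1/2$.* Here excursions of $J$ different lengths hide the bias of $S'$, and $S$ makes up any shortfall. Put
$$J=\lfloor\tfrac14\log_2K\rfloor,\qquad\lambda=\tfrac12\sqrt{\log J},\qquad D=J^5,$$
and, for $1\le i\le J$,
$$\ell_i=4^i\lceil1/(K\epsilon^2)\rceil,\qquad\mu_i=\lambda/\sqrt{\ell_i},\qquad\eta_i=4\epsilon/(J\mu_i).$$
Then $K^{-1/2}\le\epsilon\sqrt{\ell_i}\le2K^{-1/4}$. Hence $2\le\mu_i/\epsilon\le K/4$ and $D\sum_i\eta_i\le1/2$.

*Construction.* Draw $\phi$ uniformly from $\{0,\dots,\ell_J-1\}$ and start at time $1-\phi$. From that time on, cut the time axis into *$i$-periods* of length $\ell_i$. Set $h_k^i=1$ at the start of each $i$-period. Within a period, let $h^i_{k+1}=h_k^i(1-\mu_iS'_k)$ if this is at most $D$, and $h^i_{k+1}=0$ otherwise. Put
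$$q_k=\frac{4J^{-1}\sum_ih_k^i}{1-\sum_i\eta_ih_k^i}\le8D.$$
We construct a state $A_k\in\{0,\dots,J\}$ such that
$$\mathbb P(A_k=i\mid\phi,S'_l,\ l<k)=\eta_ih_k^i,\qquad i\ge1.\tag{A.2}$$
Draw the initial state accordingly. Given the whole past, let $S_k'$ have mean $\epsilon q_k$ if $A_k=0$, and mean $-\mu_i$ if $A_k=i\ge1$. By (A.2), $S_k'$ is fair given $\phi$ and its predecessors. After it is seen, state $i$ has conditional probability $\eta_ih_k^i(1-\mu_iS'_k)$.

Update the state in two stages. First send state $i$ to $0$ if the $i$-period ends or $h^i$ is set to zero. Let $\pi$ be the conditional probability of now being at $0$, given $\phi$ and $S'_l$, $l\le k$. Then move from $0$, with probability $\eta_i/\pi$, to each $i$ whose period is starting. These probabilities sum to at most one because $\sum_i\eta_ih^i_{k+1}\le1/2$. The update preserves (A.2).

Conditionally on $(\phi,A,S')$, run Lemma B.1 with $g,\eta$ as in Case 1 and $\chi_k=\max\{1-q_k,J^{-2}\}$. The $S_k$ are conditionally independent and fair, so (a) holds. Also,
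$$m_k=\chi_kg(Z_k)+q_k\mathbb 1\{A_k=0\}-\epsilon^{-1}\sum_i\mu_i\mathbb 1\{A_k=i\}.$$
Thus $1\le m_k\le K$ if $A_k=0$ and $Z_k\ge\eta$, and $-K\le m_k\le-1$ otherwise. Since $\mathbb E[h_k^i\mid\phi]\le1$, the first alternative has probability at least $1-\eta-\sum_i\eta_i$. This proves (b).

For (c), we bound three contributions.

*Changes of $A$.* Because of the uniform phase, the law of $h_k^i$ does not depend on $k\ge1$, and hence neither does $\mathbb P(A_k=i)$. State $i$ can be entered only at the start of an $i$-period. Therefore
$$\mathbb P(A_j=i\ne A_k)=\mathbb P(A_k=i\ne A_j)\le\eta_i\min\{1,u/\ell_i\},$$
and
$$\mathbb P(A_j\ne A_k)\le\frac{8\epsilon}{J\lambda}\sum_i\min\{\sqrt{\ell_i},u/\sqrt{\ell_i}\}\le\frac{C\epsilon\sqrt u}{J\lambda}.$$

*Crossings of $\eta$.* By Doob's inequality, some $h_k^i$ is zero with probability at most $J/D$. Together with Lemma B.2, applied given $\phi$, this yields $\mathbb P(q_k<1)\le CJ^{-4}$. Hence $\mathbb E\chi_k^2\le CJ^{-4}$. By (B.1) and Jensen's inequality, $Z_j$ and $Z_k$ lie on different sides of $\eta$ with probability at most $C\epsilon\sqrt u/J^2$.

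*Changes of $q$.* If neither of these two events occurs, then
$$|\psi(m_k)-\psi(m_j)|\le(1+|g(Z_k)|)\,|q_k-q_j|/K.$$
As $Z_k$ is uniform given $(\phi,A,S')$, the right side has mean at most $3\mathbb E|q_k-q_j|/K$. Differentiation shows that $|q_k-q_j|\le16\sum_i|h_k^i-h_j^i|$.

An $i$-period starts in $(j,k]$ with probability at most $\sqrt{u/\ell_i}$. If none does, then $u<\ell_i$ and $(h_k^i-h_j^i)_+\le D|M-1|$, where $M=\prod_{j\le l<k}(1-\mu_iS'_l)$. Here $\mathbb E(M-1)^2\le e^{\lambda^2}u/\ell_i$. Consequently,
$$\mathbb E|h_k^i-h_j^i|=2\mathbb E(h_k^i-h_j^i)_+\le4DJ\epsilon\sqrt{Ku}.$$

Since $|\psi(m_k)|\le2$, the three bounds give
$$\mathbb E|\psi(m_k)-\psi(m_j)|\le C\epsilon\sqrt u\Big(\frac1{J\lambda}+\frac1{J^2}+\frac{J^7}{\sqrt K}\Big)\le\frac{C\epsilon\sqrt u}{H(K)}.\qquad\square$$

**Proof of Theorem 3.1, upper bound.** *One scale.* Let $t\le\delta$ and $\epsilon=bt$. Let $N<n$ be a power of two with $s=N\epsilon^2\ge1$. Apply Lemma 3.1 on the window $n-N\le k<n$, with
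$$J=\min\{\log_2N,\lceil2\log_2(B/b)\rceil\}.$$
Let $Y(z)$ be the vector of shifts $\alpha-\mathbb 1\{X_k\le z\}$, and define
$$\tilde\theta=\sup\{z\in[-C_{\mathscr X},C_{\mathscr X}]:T(Y(z))>0\},\qquad\sup\varnothing=-C_{\mathscr X}.$$
With $\omega=(N/n)^{\beta p}t^{-p}$, we claim that
$$\mathbb P(|\tilde\theta-\theta_n|>4t)\le4e^{-s/8}+CH(2^{J/2})^p\omega.\tag{A.3}$$

Each $U_k=F_k(X_k)$ is uniform and independent of $\mathscr F_{k-1}$. So the vector $y_k=\alpha-\mathbb 1\{U_k\le\alpha-\epsilon\}$ has law $P_\epsilon$. Put $z=\theta_{n-N}-3t$ and $A=\{k:y_k>Y_k(z)\}$. Then
$$\mathbb P(k\in A\mid\mathscr F_{k-1})\le(F_k(z)-\alpha+\epsilon)_+.\tag{A.4}$$

Let $\theta_I$ be the quantile at the first time in $I$, and let $I^+$ be the dyadic parent of $I$. In the definition of $\operatorname{cap}(A)$ use $x_I=|\theta_I-\theta_{I^+}|/t$. By (L) and (3.1), the weighted sum has mean at most $C\sqrt{sN}H(2^{J/2})^p\omega$.

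For the counting term, put $e_k=|\theta_k-\theta_I|$, where $k\in I\in\mathscr D_J$. The event $\sum_{I\ni k}x_I<1$ belongs to $\mathscr F_{k-1}$ and implies $z<\theta_k+e_k-2t$. On this event, (C) shows that (A.4) vanishes if $e_k\le t$. If $e_k>t$, it is at most $CBe_k\le CBt(e_k/t)^p$; for $e_k>\delta$ use $Be_k\ge b\delta$.

If $J=\log_2N$, all $e_k$ vanish. Otherwise $Bt\le2^{J/2}\epsilon$, so the counting term has mean at most $CN\epsilon\,2^{J(1/2-\beta p)}\omega$. Since $N\epsilon=\sqrt{sN}$ and $w_J\ge1$, we obtain
$$\mathbb E\operatorname{cap}(A)\le C\sqrt{sN}H(2^{J/2})^p\omega.$$

If $\tilde\theta<z$, then $T(Y(z))\le0$. By Lemma 3.1(b), either $T(y)<\sqrt{sN}/4$ or $\operatorname{cap}(A)\ge c\sqrt{sN}$. Lemma 3.1(a) and Markov's inequality bound these two probabilities. The event $\tilde\theta>\theta_{n-N}+3t$ is treated symmetrically, using $P_{-\epsilon}$. Finally, $\mathbb P(|\theta_n-\theta_{n-N}|>t)\le C\omega$. This proves (A.3).

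*All scales.* Choose $t_0\in[r_n,2r_n)$ such that $N_0=(bt_0)^{-2}$ is a power of two. For large $n$ we have $N_0<n$ and $t_0\le\delta$. Let $t_i=2^it_0$ and $N_i=2^{-i}N_0$, so that $s_i=2^i$. Here $0\le i\le i^*$, and $i^*$ is the last index with $t_i\le\delta$. Denote the corresponding estimators by $\tilde\theta_i$.

If $2\beta p\le1$, then $r_n\ge n^{-\beta p/(p+1)}$, and hence $2^{J/2}\le CK_n$ at each scale. Thus $H(2^{J/2})\le CH(K_n)$ in all cases. Since $H(K_n)n^{-\beta}=r_n^{2\beta+1}$, (A.3) becomes
$$\mathbb P(|\tilde\theta_i-\theta_n|>4t_i)\le C2^{-ip(1+\beta)}.$$
Let $\hat\imath$ be the least index for which the intervals $[\tilde\theta_i-4t_i,\tilde\theta_i+4t_i]$, $\hat\imath\le i\le i^*$, have a common point. Set $\hat\theta=\tilde\theta_{\hat\imath}$. If all intervals from index $i$ on contain $\theta_n$, then $\hat\imath\le i$ and $|\hat\theta-\theta_n|\le12t_i$. Therefore
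$$\mathbb E|\hat\theta-\theta_n|^p\le Ct_0^p+C\sum_{i<i^*}t_{i+1}^p2^{-ip(1+\beta)}+C2^{-i^*p}\le Cr_n^p.\qquad\square$$

**Proof of Theorem 3.1, lower bound.** *A family of distributions.* Fix $\delta_1\in(\delta,C_{\mathscr X})$ and $a>0$ with $b\delta_1+2a<\min\{\alpha,1-\alpha\}$. Let $1\le K\le B/b$, $\epsilon\le1/K$ and $t=a\epsilon/(2b)$, and suppose $2t\le\delta_1-\delta$.

For $|m|\le K$, let $Q_m$ have density $bK$ on $t<|x|<2t$ and density $b$ elsewhere in $[-\delta_1,\delta_1]$. On each of the two remaining intervals of $[-C_{\mathscr X},C_{\mathscr X}]$ its density is constant, chosen so that
$$Q_m((-\infty,0])=\alpha-btm.$$
Then $Q_m$ satisfies (C), and its quantile is $t\psi(m)$. Under $Q_0$ both outer intervals have mass at least $a$. Hence
$$Q_0=a\Pi_{-1}+a\Pi_1+(1-2a)\Pi_0,$$
where $\Pi_{-1},\Pi_1$ are uniform on the left and right outer intervals and $\Pi_0$ is a probability measure. Under the reference law $P^0$, let the observations be independent, with $X_0$ uniform on $[0,C_{\mathscr X}]$ and $X_k\sim Q_0$. All its quantiles are zero.

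*The classical bound.* Take $K=1$ and $t=cn^{-\beta/(2\beta+1)}$. Define $P^1$ like $P^0$, but with $X_k\sim Q_{m_k}$ and $m_k=(1-(n-k)\epsilon^2)_+$. For small $c$, (L) holds. At most $\epsilon^{-2}+1$ coordinates differ, each with $\chi^2$-divergence at most $\epsilon^2$. By the Cauchy–Schwarz inequality, $P^1(E)\le e\sqrt{P^0(E)}$ for every event $E$. Taking $E=\{\hat\theta\ge t/2\}$ gives $\mathscr R_n(B)\ge ct$. This settles the cases $2\beta p>1$ and $K_n\le K_0^2$.

*The hidden drift.* Take the process of Lemma 3.2. Given it, draw independently
$$X_k\sim a\Pi_{S_k}+a\Pi_{S'_k}+(1-2a)\Pi_0.$$
By Lemma 3.2(a), the variables $X_1,\dots,X_n$ are i.i.d. with law $Q_0$. Given $W_k,X_1,\dots,X_{k-1}$, however, $X_k$ has law $Q_{m_k}$.

It remains to make $W_k$ a function of the observed past. By the randomization lemma for probability kernels, there are measurable maps $\Phi_k$ such that the joint law of $(W_k,X_k)_{k\le n}$ is reproduced by
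$$W_k=\Phi_k(W_{k-1},X_1,\dots,X_{k-1},V_k),\qquad X_k\sim Q_{m_k}.$$
Here the $V_k$ are independent uniform variables, and each $X_k$ is drawn with fresh randomness. For $v\in[0,1)$ define $P_v$ as follows. Draw $X_0$ as under $P^0$, extract $V_1,\dots,V_n$ from disjoint subsequences of the binary digits of
$$V=X_0/C_{\mathscr X}+v\pmod1,$$
and run this scheme.

Under every $P_v$, the variable $V$ is uniform, so $(W_k,X_k)_{k\le n}$ has the law constructed above. Moreover, $W_k$ is $\mathscr F_{k-1}$-measurable, (C) holds, and $\theta_k=t\psi(m_k)$. Under the mixture $\bar P=\int_0^1P_v\,dv$, the variable $X_0$ is independent of $V$, and hence of $X_1,\dots,X_n$. The observations thus have exactly the law $P^0$.

For any estimator, either $P^0(\hat\theta\ge t/4)\ge3/8$, or Lemma 3.2(b) gives
$$\int_0^1P_v(\hat\theta<t/4,\ \theta_n\ge t/2)\,dv\ge3/8.$$
In both cases,
$$\|\hat\theta-\theta_n\|_p\ge ct\quad\text{under }P^0\text{ or under some }P_v.\tag{A.5}$$

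Choose $K=K_n$ if $2\beta p<1$, and $K=\sqrt{K_n}$ if $2\beta p=1$. Then $H(K)\asymp H(K_n)$, and $K_n\le n^{\beta p/(p+1)}$ implies $Kr_n\le C$. With $t=cr_n$ and $c$ small, we therefore have $K\epsilon\le1$. Lemma 3.2(c) gives
$$\|\theta_k-\theta_j\|_p\le Ct^{1+2\beta}|k-j|^\beta/H(K)\le L(|k-j|/n)^\beta.$$
All the laws belong to $\mathscr P_n(B)$, and (A.5) completes the proof. □

**Proof of Theorem 3.2.** Put $d_i=\theta_{k_0}-\theta_{i+1}$. In the expansion (A.6)–(A.7) of BS, the drift contributes $d_k-\sum_{i=k_0}^{k-1}\omega_id_i$, where
$$\omega_i=\gamma_{i+1}M_{i+1}\prod_{j=i+2}^k(1-\gamma_jM_j).$$
These weights are nonnegative, and their sum telescopes to at most one. The same holds for the deterministic weights $\bar\omega_i$ obtained by replacing each $M_j$ by $\lambda_1$. Since $\omega_i\le(\lambda_2/\lambda_1)\bar\omega_i$, Jensen's inequality gives
$$\mathbb E\Big|\sum_i\omega_id_i\Big|^p\le\mathbb E\sum_i\omega_i|d_i|^p\le\frac{\lambda_2}{\lambda_1}\max_i\mathbb E|d_i|^p.$$
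The other two contributions are bounded as in BS. This proves the first claim.

For the converse, use the hidden drift with any $\beta<1/(2p)$, with $K=B/b$, and with a small $\epsilon$ independent of $n$. By (A.5) and the last assertion of Lemma 3.2, $ct^p\le a_n+CC_3t^p/K$. Let $n\to\infty$. □

**Proof of Theorem 3.3.** By Theorem 3.1 we may assume $K\ge100$. Let $t=c_0(K^{1/p-\beta}n^{-\beta})^{1/(2\beta+1)}$ with $c_0$ small, so that $Kt\le c_0$.

Suppose that $l$ consecutive observations are independent and uniform, with center $x$ and density $f\in[1,1/\gamma]$. An iterate that starts in their support stays within $\gamma/2$ of it. The mean shift then differs from $-f(\hat\theta_k-x)$ by at most $f\gamma/2$. Iterating, we get
$$\hat\theta_{k+l}-x=(1-\gamma f)^l(\hat\theta_k-x)+\xi,\qquad\|\xi\|_2\le\sqrt\gamma,\quad\|\xi\|_4\le C\sqrt\gamma,\tag{A.6}$$
conditionally on the starting point. Indeed, $\xi$ is a term bounded by $\gamma/2$ plus a weighted sum of martingale differences. These are bounded by one, have variance at most $1/4$, and carry the weights $\gamma(1-\gamma f)^i$.

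If $\gamma\le1/(2n)$, then $|\hat\theta_n|\le1/4$. Observations uniform on $[0,1]$ give an error of at least $1/4$.

If $\gamma\ge t^2/400$, use observations uniform on $[-1/2,1/2]$. Then $\mathbb E\hat\theta_{k+1}^2\ge(1-2\gamma)\mathbb E\hat\theta_k^2+\gamma^2/4$. Since $n\gamma\to\infty$, we get $\mathbb E\hat\theta_n^2\ge\gamma/16$. Hölder's inequality and (A.6) yield $\mathbb E|\hat\theta_n|\ge c\sqrt\gamma\ge ct$.

In the remaining case, put $N=\lceil1/(8\gamma)\rceil$ and $\ell=\lceil2/(\gamma K)\rceil\le3/(\gamma K)$. Then $N+\ell<n$. Modify the last law by a burst of $\ell$ consecutive observations that are uniform with center $2t$ and density $K$. Let $X_0$ choose the last time of the burst uniformly from $\{n-N,\dots,n-1\}$. Condition (C) holds. For $u=|k-j|$,
$$\mathbb E|\theta_k-\theta_j|^p\le Ct^p\min\{u,\ell\}/N\le Ct^{p+2\beta p}K^{\beta p-1}u^{\beta p},$$
so (L) holds for small $c_0$.

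Apply (A.6) successively before, during and after the burst. With probability at least $13/16$, all three remainders are at most $t/5$ in absolute value. On this event each phase starts in the required support, the iterate is at least $3t/2$ at the end of the burst, and $\hat\theta_n\ge\frac78\cdot\frac32t-\frac t5\ge t$. Since $\theta_n=0$, the theorem follows. □

## APPENDIX B: TECHNICAL RESULTS

The update in the first lemma is that of posterior matching. What we need in addition is control of its increments.

**Lemma B.1.** *Let $0<2\epsilon\le\eta\le1/2$ and $\chi_k\in(0,1]$. Let $g$ be a measurable function on $[0,1]$ with integral zero, constant on $[0,\eta)$, and with $|g|\le1$ on $[\eta,1]$. Put $G(z)=\int_0^zg$. Let $Z_1$ be uniform on $[0,1]$, let the sign $S_k$ have mean $\epsilon\chi_kg(Z_k)$ given the past, and set*
$$Z_{k+1}=Z_k+\epsilon\chi_kS_kG(Z_k).$$
*Then the $S_k$ are independent and fair, and each $Z_k$ is uniform. For $j<k$ and $\rho^2=\epsilon^2\sum_{i=j}^{k-1}\chi_i^2$,*
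$$\mathbb P\big(\mathbb 1\{Z_j<\eta\}\ne\mathbb 1\{Z_k<\eta\}\big)\le C\min\{\eta,\rho\},\tag{B.1}$$
$$\mathbb E|\log Z_k-\log Z_j|^p\le C\rho\qquad\text{if }p\ge2.\tag{B.2}$$

*Proof.* We have $|g|\le1/\eta$ and $|G|\le1$. For $s=\pm1$, the map $\varphi_s(z)=z+\epsilon\chi_ksG(z)$ is therefore an increasing bijection of $[0,1]$. Suppose $Z_k$ is uniform given the earlier signs. Then the event $\{S_k=s,Z_k\in dz\}$ has conditional probability $\frac12\varphi_s'(z)\,dz$, so $(S_k,Z_{k+1})$ is conditionally uniform on $\{-1,1\}\times[0,1]$. The first assertion follows by induction.

Put $\Delta=|Z_k-Z_j|$. We show that
$$\mathbb E[\Delta^q\mid Z_j]\le C_q\rho^q,\qquad q\ge1.\tag{B.3}$$
This is trivial for $\rho\ge1$. Each increment of $Z$ is the sum of the drift $\epsilon^2\chi_i^2g(Z_i)G(Z_i)$ and a martingale difference bounded by $2\epsilon\chi_i$. By Burkholder's inequality, the largest absolute partial sum $M^*$ of these differences between times $j$ and $k$ obeys the bound in (B.3).

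If $\rho\le\eta$, the total drift is at most $\rho^2/\eta\le\rho$. If $\eta<\rho<1$, remove the part of the path from its first visit to $[0,\eta)$ until one step after its last visit, or until time $k$ if that comes first. The displacement over this part is at most $2\eta$. All other increments start in $[\eta,1]$, so their drifts total at most $\rho^2$. Thus $\Delta\le2\eta+\rho^2+4M^*$, which proves (B.3).

The probability in (B.1) is at most $2\eta$. By (B.3) it is also at most $\int_0^1\min\{1,C\rho^2/(z-\eta)^2\}\,dz\le C\rho$.

For (B.2), compare $\log z$ with $\log(z+\rho)$ to get
$$|\log Z_k-\log Z_j|\le\log\Big(1+\frac\rho{Z_j}\Big)+\log\Big(1+\frac\rho{Z_k}\Big)+\frac{\Delta}{Z_j+\rho}\Big(1+\frac\Delta\rho\Big).$$
The first two terms have $p$th moment at most $\rho\int_0^\infty\log^p(1+1/z)\,dz\le C\rho$. By (B.3), the third has $p$th moment at most $C\int_0^1(\rho/(z+\rho))^p\,dz\le C\rho$. □

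**Lemma B.2.** *Let $J$ be large, $\lambda=\frac12\sqrt{\log J}$, $\ell_i=4^i\ell_0$ and $\mu_i=\lambda/\sqrt{\ell_i}\le1/2$. Let $E_1,\dots,E_J$ be index sets with $|E_i|\le\ell_i$. For independent fair signs $S_l$, put*
$$h(S)=\frac1J\sum_{i=1}^J\prod_{l\in E_i}(1-\mu_iS_l).$$
*Then $\mathbb P(h(S)<1/4)\le2e^{-\sqrt J/256}$.*

*Proof.* For $s=\pm1$ we have $1-\mu_is=(1-\mu_i^2)^{1/2}e^{-\sigma_is}$, where $\sigma_i=\operatorname{artanh}\mu_i\le2\mu_i$. This formula extends $h$ to a smooth convex function on Euclidean space.

Each product has mean one, and the mixed moment of products $i$ and $i'$ is $(1+\mu_i\mu_{i'})^{|E_i\cap E_{i'}|}$. Since $\mu_i\mu_{i'}|E_i\cap E_{i'}|\le\lambda^22^{-|i-i'|}$, we obtain
$$\operatorname{Var}h\le3e^{\lambda^2}/J,\qquad\mathbb E|\nabla h|^2\le12\lambda^2e^{\lambda^2}/J.$$
As $e^{\lambda^2}=J^{1/4}$, the event $\{h\ge1/2,\ |\nabla h|\le J^{-1/4}\}$ has probability at least $1/2$.

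Let $E$ be the set of sign vectors with $h<1/4$, and suppose it is nonempty. By convexity, $h<1/4$ on $\operatorname{conv}E$. The tangent plane inequality then shows that every point of the preceding event is at Euclidean distance at least $J^{1/4}/4$ from $\operatorname{conv}E$. The inequality of Talagrand (1988) gives, for every nonempty set $E$ of sign vectors,
$$\mathbb P(S\in E)\,\mathbb E\exp\{\operatorname{dist}(S,\operatorname{conv}E)^2/16\}\le1.$$
The lemma follows. □
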